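\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\tmix}{t_{\mathsf{mix}}}
\newcommand{\tsym}{t_{\mathsf{mix}}^{\mathsf{sym}}}
\newcommand{\teq}{t_{\mathsf{eq}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Mixing times of non-reversible Langevin dynamics on the sphere}
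\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Langevin dynamics on the sphere driven by a real $N\times N$ matrix that need not be symmetric, so that in general there is no Hamiltonian and no formula for the stationary law. We show that the antipodal symmetry is the only obstruction to fast mixing, for every matrix and every inverse temperature $\beta$. From a symmetric initialization, the total variation distance to stationarity at time $t$ is at most $5e^{-4t/\beta N}$, and this rate is optimal. The worst-case mixing time is, up to polynomial terms, the largest expected hitting time of an equator.

For spiked elliptic matrices, which interpolate between the Wigner and Ginibre models, we find the critical temperature at every signal strength. Above it the mixing time is $\Theta(\log N)$. Below it the symmetric mixing time is $\Theta(\log N)$ and the worst-case mixing time is $e^{(\Delta+o(1))N}$. We give a variational formula for $\Delta$ and its explicit asymptotics at the transition. Without a spike, any amount of asymmetry gives logarithmic mixing at all positive temperatures.
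\end{abstract}

\maketitle

\section{Introduction}

A basic way to look for the leading eigenvector of a real $N\times N$ matrix $M$ is to follow the force $x\mapsto Mx$ on the unit sphere in the presence of thermal noise. At inverse temperature $\beta>0$ this is the It\^o equation
\begin{equation}\label{eq:sde}
dX_t=(I-X_tX_t^T)(MX_t\,dt+\sigma\,dB_t)-\tfrac{N-1}2\sigma^2X_t\,dt,\qquad \sigma^2=\frac2{\beta N},
\end{equation}
where $B$ is a Brownian motion in $\R^N$. If $M$ is symmetric, then $\sqrt N X_t$ is the usual Langevin dynamics for the Hamiltonian $\frac12\ip x{Mx}$ on the sphere of radius $\sqrt N$.

Gheissari, Grant and Yu~\cite{GGY} studied \eqref{eq:sde} when $M$ is a Wigner matrix plus a rank-one spike of strength $\theta$. For $\beta=\alpha/\theta$ and $\theta$ large depending on $\alpha$, they proved that the mixing time is logarithmic if $\alpha<1$ and exponential if $\alpha>1$. At low temperature they found two further facts. The sign symmetry is the only obstruction, since symmetric initializations mix in time $O(\log N)$. Also, the exponential rate of the mixing time is the free energy cost of the equator. We ask how much of this picture depends on the spike, on the randomness of $M$, and on reversibility.

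Reversibility is the most serious of these. Non-reciprocal couplings $M_{ij}\ne M_{ji}$ are typical in models of neural and ecological networks, and the spherical model with such couplings goes back to Crisanti and Sompolinsky~\cite{CS}. They predicted that any asymmetry destroys the spin glass phase at positive temperature. Earlier rigorous work offers two kinds of tools.
\begin{enumerate}
\item[(a)] Dynamical mean field theory describes macroscopic observables. See \cite{BDG,LSS} for symmetric couplings, \cite{DMFT} for polynomial time scales in the spiked Wigner model, and \cite{AB} for non-reciprocally coupled spherical spin glasses. These results do not control total variation distance.
\item[(b)] Functional inequalities control mixing. Those used in \cite{GGY}, and the low-temperature inequalities on manifolds in \cite{LE,Capel}, require a Gibbs measure and quantitative non-degeneracy of its Hamiltonian. Freidlin--Wentzell theory~\cite{FW} needs no Gibbs measure, but it concerns vanishing noise in a fixed dimension.
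\end{enumerate}

We show that the picture of \cite{GGY} comes from the linearity of the force.
\begin{itemize}
\item For \emph{every} real matrix, symmetric initializations mix in time at most $\frac34\beta N$, and worst-case mixing is governed by the time needed to hit an equator.
\item For spiked matrices with any degree of asymmetry and any signal strength, we locate the transition between logarithmic and exponential mixing, and we determine the exponential rate.
\end{itemize}

\subsection{Main results}

Let $N\ge2$, and let $P_t$ be the semigroup of \eqref{eq:sde}. By ellipticity there is a unique stationary law $\pi$, and it has a smooth density. Call a measure \emph{symmetric} if it is invariant under $x\mapsto-x$. The dynamics commutes with this map, so $\pi$ is symmetric.

\begin{definition}
The mixing time $\tmix$ is the first $t$ such that $\dtv(\mu P_t,\pi)\le\frac14$ for all initial laws $\mu$. The symmetric mixing time $\tsym$ is defined in the same way with $\mu$ restricted to symmetric laws. The equatorial hitting time is
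\[
\teq=\sup_{|u|=1}\ \sup_{|x|=1}\ \E_x\big[\inf\{t\ge0:\ip u{X_t}=0\}\big].
\]
\end{definition}

The first two theorems assume nothing about $M$, not even a bound on its norm.

\begin{theorem}\label{thm:sym}
Let $M$ be any real matrix, or any deterministic, measurable, locally bounded path of real matrices $M(t)$. For any two initial laws, the laws of the line $\R X_t$ are within total variation distance
\[
\eps_t:=5\exp\Big(-\frac{4t}{\beta N}\Big).
\]
In particular, for constant $M$ and symmetric $\mu$ we have $\dtv(\mu P_t,\pi)\le\eps_t$. The rate $4/\beta N$ is optimal for every $N$ and $\beta$, and $\frac16\beta N\le\sup_M\tsym\le\frac34\beta N$.
\end{theorem}

\begin{theorem}\label{thm:eq}
There is an absolute constant $C$ such that, for every real matrix $M$ and every $\beta>0$,
\[
\tfrac14\teq\le\tmix\le CN\big(\teq+\beta N\log N\big).
\]
\end{theorem}

For lazy reversible chains, mixing times are comparable to hitting times of large sets~\cite{PS,Ol}. Theorem~\ref{thm:eq} says that here it is enough to test hemispheres, and that reversibility is not needed.

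We now turn to the spiked elliptic model. Fix $\tau\in[-1,1]$, $\theta\ge0$ and a deterministic unit vector $v$, and put
\begin{equation}\label{eq:model}
M=G+\theta vv^T,\qquad G=\sqrt{\tfrac{1+\tau}2}\,G_s+\sqrt{\tfrac{1-\tau}2}\,G_a .
\end{equation}
Here $G_s$ is a GOE matrix and $G_a$ is an independent antisymmetric matrix, both with independent $\mathcal N(0,1/N)$ entries above the diagonal. Thus $\tau=1$ is the Wigner case and $\tau=0$ is the Ginibre case. The map $s\mapsto s^{-1}+\tau s$ sends the punctured unit disc bijectively onto the exterior of the ellipse with semi-axes $1+\tau$ and $1-\tau$. Let $s(z)$ be its inverse, and define
\[
\lambda_\theta=\begin{cases}\theta+\tau/\theta,&\theta>1,\\ 1+\tau,&\theta\le1,\end{cases}
\qquad
\cB(z)=\frac1\pi\int_\R\frac{|s(z+i\omega)|^2}{1-|s(z+i\omega)|^2}\,d\omega\quad(z>1+\tau),
\qquad
\beta_c=\lim_{z\downarrow\lambda_\theta}\cB(z).
\]
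For $\theta>1$ this gives $\beta_c=1/\theta$ if $\tau=1$, and $\beta_c=(\theta^2-1)^{-1/2}$ if $\tau=0$.

\begin{theorem}\label{thm:phase}
Fix $\tau,\theta,\beta$. Almost surely, as $N\to\infty$, the following hold for the model \eqref{eq:model}.
\begin{enumerate}
\item If $\beta<\beta_c$, then $\tmix=\Theta(\log N)$. If $\theta\le1$ and $\tau<1$, then $\beta_c=\infty$.
\item If $\theta>1$ and $\beta>\beta_c$, then $\tsym=\Theta(\log N)$ and $\tmix=e^{\Theta(N)}$.
\end{enumerate}
\end{theorem}

The case $\theta=0$ of (1) confirms the prediction of \cite{CS} at the level of worst-case mixing. For $\theta>1$, the matrix $M$ has a real outlier $\lambda\to\lambda_\theta$ (see \cite{OR} and Lemma~\ref{lem:spec}). Let $u$ be its unit \emph{left} eigenvector with $\ip uv>0$, and set $m(x)=\ip ux$.

\begin{theorem}\label{thm:rate}
Let $\theta>1$ and $\beta>\beta_c$. Almost surely,
\[
\lim_{N\to\infty}\frac1N\log\tmix=\lim_{\eps\downarrow0}\limsup_{N\to\infty}-\frac1N\log\pi(|m|\le\eps)=\Delta,
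\]
where $\Delta=\Delta(\beta,\theta,\tau)\in(0,\infty)$ is given by the variational formula \eqref{eq:Delta}. As $\beta\downarrow\beta_c$,
\begin{equation}\label{eq:near}
\Delta=(1+o(1))\frac{(\beta-\beta_c)^2}{4\chi\,|\cB'(\lambda_\theta)|},\qquad \chi=\Big(\frac{\theta^2-\tau}{\theta^2-1}\Big)^2 .
\end{equation}
\end{theorem}

The factor $\chi$ is the limiting squared condition number of the outlier. It equals one only in the reversible case.

\begin{remark}
For $\tau=1$ the law $\pi$ is the Gibbs measure, so $\Delta$ is the free energy difference found in \cite{GGY}, and their results extend to all $\theta>1$. They define $\tsym$ using the reflection in the top eigenvector, which does not commute with the dynamics for general $M$. Proposition~\ref{prop:mixture} covers both notions.
\end{remark}

\begin{remark}
We do not have a closed form for $\Delta$ when $\tau<1$. At $\beta=\beta_c$, and in the reversible spin glass phase ($\tau=1$, $\theta\le1$, $\beta>1$), we prove only what Theorems~\ref{thm:sym} and~\ref{thm:eq} give.
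\end{remark}

\subsection{Outline and proof ideas}

\subsubsection{Symmetric mixing for an arbitrary matrix}
Linear flows map great circles to great circles. We run a random great circle through two given starting points. Conditionally on its motion, the position along it is a one-dimensional diffusion with a time-dependent M\"obius drift (Section~\ref{sec:prelim}). The $H^{-1/2}$ norm of a signed measure of mass zero is M\"obius invariant, which is dual to the conformal invariance of the Douglas integral. The drift therefore drops out of the energy identity, and Nash's argument~\cite{Nash} gives Theorem~\ref{thm:sym} (Section~\ref{sec:sym}). The closest precedent we know is \cite{BDQ}, which bounds the gaps between singular values of noisy non-stationary matrix products by an entropy argument on flag manifolds.

\subsubsection{Worst-case mixing for an arbitrary matrix}
Sturm's principle on the circle, with Theorem~\ref{thm:sym}, shows that $x\mapsto P_t(x,A)$ is almost subadditive. If the dynamics has two phases, it follows that the points committed to one of them lie in an open hemisphere. The boundary of that hemisphere is the equator we need (Section~\ref{sec:eq}).

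\subsubsection{The spiked model}
As in Khasminskii's work~\cite{Kh}, we view $X$ as the direction of a homogeneous diffusion in $\R^N$. We normalize this diffusion to lie on an affine hyperplane at low temperature (Section~\ref{sec:low}), and on an ellipsoid at high temperature (Section~\ref{sec:high}). In both cases the drift becomes linear to leading order. A Lyapunov matrix equation then gives a norm in which the synchronous coupling contracts, all the way to $\beta_c$.

\subsubsection{The exact metastability rate}
As in \cite{GGY}, we compare $\tmix$ with the stationary mass of the equator by repeated trials. Without a Gibbs formula, this mass has to be computed from the dynamics. We show that the process forgets its past in bounded time, even on the large deviation scale. This reduces the problem to a large deviation principle on a bounded interval (Section~\ref{sec:rate} and Appendix~\ref{app:ldp}).

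\section{Preliminary SDE computations}\label{sec:prelim}

The \emph{variance rate} of a semimartingale is the time derivative of its quadratic variation. \emph{Bernstein's inequality} says that a continuous local martingale started at $0$, with quadratic variation at most $V$, reaches level $a>0$ with probability at most $e^{-a^2/2V}$. We write $|y|_Q^2=\ip y{Qy}$, and $\|\cdot\|_F$ is the Frobenius norm.

The \emph{lift} of \eqref{eq:sde} is the solution of
\begin{equation}\label{eq:lift}
dY_t=MY_t\,dt+\sigma|Y_t|\,dB_t,\qquad Y_0=X_0 .
\end{equation}
On functions homogeneous of degree zero, its generator is that of \eqref{eq:sde}. So we may take $X=Y/|Y|$. The process $\log|Y_t|$ has variance rate $\sigma^2$, and drift at most $\|M\|+1/\beta$ in absolute value.

\begin{lemma}[Reduction to a circle]\label{lem:circle}
Let $E_0$ be an $N\times2$ matrix with orthonormal columns, and let $e(\varphi)=(\cos\varphi,\sin\varphi)^T$. There is a process $E_t$ of such matrices with the following property. If $W$ is a Brownian motion independent of $E$, and
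\begin{equation}\label{eq:phi}
d\varphi_t=b_t(\varphi_t)\,dt+\sigma\,dW_t,\qquad b_t(\varphi)=\ip{E_te'(\varphi)}{ME_te(\varphi)},
\end{equation}
then for every $\varphi_0$ the process $X_t=E_te(\varphi_t)$ is a weak solution of \eqref{eq:sde}. The matrix $M$ may depend on time.
\end{lemma}

\begin{proof}
Let $\hat B$ be an $N\times2$ matrix of independent Brownian motions, and solve
\[
dE=(I-EE^T)(ME\,dt+\sigma\,d\hat B)-\tfrac{N-2}2\sigma^2E\,dt .
\]
By It\^o's formula, $E^TE-I$ solves a linear homogeneous equation, so it stays zero. Put $T=Ee'(\varphi)$. Since $\hat B$ and $W$ are independent,
\[
dX=(I-EE^T)\big(MX\,dt+\sigma\,d\hat B\,e(\varphi)\big)+T\big(\ip T{MX}dt+\sigma\,dW\big)-\tfrac{N-1}2\sigma^2X\,dt .
\]
As $I-EE^T+TT^T=I-XX^T$, the drift and covariance are those of \eqref{eq:sde}.
\end{proof}

A first consequence is a Harnack inequality of Wang's type, proved by the change of measure of~\cite{ATW}.

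\begin{lemma}\label{lem:harnack}
If $x,x'$ are at geodesic distance $\delta$ and $0\le f\le1$, then
\[
P_1f(x')^2\le e^{CN\delta^2}P_1f(x),\qquad \dtv(P_1(x,\cdot),P_1(x',\cdot))\le C\sqrt N\,\delta,
\]
where $C$ depends only on $\beta$ and a bound for $\|M\|$.
\end{lemma}

\begin{proof}
Choose $E_0$ with $x=E_0e(0)$ and $x'=E_0e(\delta)$, and condition on $E$. Let $\varphi,\varphi'$ solve \eqref{eq:phi} from $0$ and $\delta$. The process $\varphi'_t-(1-t)\delta$ starts at $0$ and ends at $\varphi_1'$. It solves \eqref{eq:phi} with an extra drift of size at most $(1+2\|M\|)\delta$. By Girsanov's theorem, its law on $[0,1]$ has a density with respect to that of $\varphi$ whose second moment is at most $e^{CN\delta^2}$. Both claims follow from the Cauchy--Schwarz inequality.
\end{proof}

We will meet two normalizations of $Y$ that solve equations of the form
\begin{equation}\label{eq:normal}
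dy=(M-z)y\,dt+\sigma\big(\psi(y)I+F(y)\big)dB+\sigma^2f(y)\,dt .
\end{equation}
Here $z\in\R$. The scalar $\psi$, the vector $f$ and the matrix $F$ (in Frobenius norm) are bounded and Lipschitz on the state space, uniformly in $N$.

\begin{lemma}\label{lem:sync}
Let $y,y'$ solve \eqref{eq:normal} with the same $B$. Let $D=y-y'$ and $0\preceq Q\preceq CI$. Then $|D|_Q^2$ has variance rate $O(|D|^4/N)$ and drift
\[
2\ip{QD}{(M-z)D}+\sigma^2\Tr Q\,\big(\psi(y)-\psi(y')\big)^2+O(N^{-1/2})|D|^2 .
\]
\end{lemma}

\begin{proof}
The diffusion matrix of $D$ is $\sigma S$ with $S=(\psi(y)-\psi(y'))I+F(y)-F(y')$, and $\|S\|=O(|D|)$. Expand the It\^o term $\sigma^2\|Q^{1/2}S\|_F^2$, using $\|Q\|_F=O(\sqrt N)$ for the cross term.
\end{proof}

Finally we record what we need about \eqref{eq:model}. Let $s_1,s_2$ be free standard semicircular elements of a $C^*$-algebra with faithful trace $\tr$, and put
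\[
g=\sqrt{\tfrac{1+\tau}2}\,s_1+i\sqrt{\tfrac{1-\tau}2}\,s_2,\qquad k(t)=\tr(e^{tg^*}e^{tg}).
\]

\begin{lemma}\label{lem:spec}
For $z>1+\tau$ we have $\cB(z)=2\int_0^\infty e^{-2zt}k(t)\,dt$. If $\tau<1$, then $\cB(z)\to\infty$ as $z\downarrow1+\tau$. Almost surely the following hold for large $N$, with deterministic constants that may depend on $z$.
\begin{enumerate}
\item $\|M\|\le C$, and $\|e^{t(M-z)}\|\le Ce^{-ct}$ for each $z>\lambda_\theta$. Also $N^{-1}\|e^{tM}\|_F^2\to k(t)$.
\item If $\theta>1$, then $M$ has a simple real eigenvalue $\lambda\to\lambda_\theta$. Its unit left eigenvector $u$ is a positive multiple of $(\lambda-G^T)^{-1}v$, the multiple tends to $(\theta^2-1)^{1/2}$, and $\ip uv\to(1-\theta^{-2})^{1/2}$. The right eigenvector $r$ with $\ip ur=1$ satisfies $|r|^2\to\chi$.
\item If $\theta>1$ and $\Pi=I-ru^T$, then $\|e^{t(M-z)}\Pi\|\le Ce^{-ct}$ for each $z>1+\tau$. Also $N^{-1}\|e^{tM}\Pi\|_F^2\to k(t)$.
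\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:rmt}. From Section~\ref{sec:low} on, we fix a realization of the matrices for which the conclusions of that appendix hold, and we take $N$ large. Constants $c,C$ may then depend on $\beta,\theta,\tau$ but not on $N$.

\section{Symmetric mixing for an arbitrary matrix}\label{sec:sym}

\begin{lemma}\label{lem:mobius}
Let $a(t)\in\R$ and $w(t)\in\mathbb C$ be deterministic, measurable and locally bounded. On $\R/2\pi\mathbb Z$ consider
\[
d\psi_t=\big(a(t)+w(t)e^{i\psi_t}+\bar w(t)e^{-i\psi_t}\big)dt+\sqrt2\,dW_t .
\]
The total variation distance $d(t)$ between the laws at time $t$ of any two solutions is at most $5e^{-t}$.
\end{lemma}

\begin{proof}
Let $\nu_t$ be the difference of the two laws, and $c_n(t)=\int e^{in\psi}d\nu_t$. Then $c_0=0$, $|c_n|\le2$, and
\[
\dot c_n=-n^2c_n+in\,(ac_n+wc_{n+1}+\bar wc_{n-1}).
\]
For $s<t$ in a bounded interval, Duhamel's formula gives
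\[
|c_n(t)|\le2e^{-n^2(t-s)}+\frac Cn\sup_{[s,t]}\max_{|j-n|\le1}|c_j| .
\]
By iteration, $c_n$ decays faster than any power of $n$, locally uniformly in $t>0$. This justifies differentiating the series below. Put
\[
\mathcal E=\sum_{n\ge1}\frac{|c_n|^2}n,\qquad \mathcal F=\sum_{n\ge1}n|c_n|^2 .
\]
Since $c_0=0$, the sum $\sum_{n\ge1}(wc_{n+1}+\bar wc_{n-1})\bar c_n=2\operatorname{Re}\sum_{n\ge1}wc_{n+1}\bar c_n$ is real. So the drift contributes nothing to $\dot{\mathcal E}$, and
\[
\dot{\mathcal E}=-2\mathcal F .
\]
Clearly $\mathcal E\le\mathcal F$. Also $\mathcal E\le2\sum|c_n|/n\le2(\mathcal F\sum n^{-3})^{1/2}$, so $\mathcal E^2\le5\mathcal F$. The second bound gives $\mathcal E(t)\le5/(2t)$. The first then gives $\mathcal E(t-\frac12)\le5e^{-2(t-1)}$ for $t\ge1$.

By Cauchy--Schwarz and Parseval, $(2d)^2\le\sum_{n\ne0}|c_n|^2\le2\mathcal F$. Since $d$ is nonincreasing, for $t\ge1$ we get
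\[
d(t)^2\le\int_{t-1/2}^t\mathcal F\le\tfrac12\mathcal E(t-\tfrac12)\le\tfrac52e^{2}e^{-2t}\le25e^{-2t}.
\]
For $t\le1$ the claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
By convexity it suffices to consider two starting points. Apply Lemma~\ref{lem:circle} to a great circle through them, and condition on $E$. The line $\R X_t$ is then determined by $\psi_t=2\varphi_t$ modulo $2\pi$. The drift $b_t$ is a linear combination of $1$, $\cos2\varphi$ and $\sin2\varphi$, and the noise in $\psi$ is $2\sigma\,dW$. So Lemma~\ref{lem:mobius} applies at time $2\sigma^2t=4t/\beta N$. Averaging over $E$ gives the bound $\eps_t$. The distance between two symmetric laws equals the distance between their images in projective space. This gives the second claim, and $\tsym\le\frac14\beta N\log20\le\frac34\beta N$.

For optimality, let $M$ be $K$ times the projection on the first two coordinates, and let $X_0$ be uniform on $\pm(1,0,\dots,0)$. By \eqref{eq:lift}, the argument $\alpha_t$ of $(X_{1,t},X_{2,t})$ is a local martingale with variance rate $\sigma^2/(X_{1,t}^2+X_{2,t}^2)$. As $K\to\infty$, the denominator tends to $1$ in probability, locally uniformly in time. So $\E\cos2\alpha_t\to e^{-4t/\beta N}$. Under $\pi$ this expectation is zero, by rotation invariance. Hence $\sup_{M,\mu}\dtv(\mu P_t,\pi)\ge\frac12e^{-4t/\beta N}$, which exceeds $\frac14$ at $t=\beta N/6$.
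\end{proof}

\section{Worst-case mixing for an arbitrary matrix}\label{sec:eq}

\begin{lemma}[Subadditivity]\label{lem:subadd}
Let $x_1,x_2$ be linearly independent unit vectors, and let $x$ be in the interior of the shorter arc joining them. For every Borel set $A$,
\[
P_t(x,A)\le P_t(x_1,A)+P_t(x_2,A)+8\eps_t .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:circle} to the great circle through $x_1,x_2$, and condition on $E$. We identify the points of this circle with their angles. Let $p(\cdot,\cdot)$ be the transition kernel of $\varphi$ modulo $2\pi$ from time $0$ to time $t$. Let $f\ge0$ be a tent function on the circle, and $h=pf$. We claim that
\begin{equation}\label{eq:sturm}
\min\{h(a),h(c)\}\le\max\{h(b),h(d)\}\qquad\text{whenever $a,b,c,d$ are in cyclic order.}
\end{equation}
Suppose that this fails, and choose a level $\kappa$ strictly between the two sides. Let $h_s(\varphi)=\E[f(\varphi_t)\mid\varphi_s=\varphi]$. The continuous bounded martingale $h_s(\varphi_s)$ stays strictly on its initial side of $\kappa$ with positive probability. So there are continuous paths from $a$ and $c$ along which $h_s>\kappa$, and paths from $b$ and $d$ along which $h_s<\kappa$. The first two never meet the last two, so the four endpoints are still in cyclic order. This is impossible, since $\{f>\kappa\}$ is an arc. This proves \eqref{eq:sturm}.

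Put $\bar p(y,\cdot)=p(y,\cdot)+p(-y,\cdot)$ and $\bar h=\bar pf$, where $-y$ is the antipode. Say $h(x_1)\le h(x_2)$. The points $x,x_2,-x_1,x_1$ are in cyclic order, so $h(x)\le h(x_2)$ or $h(-x_1)\le h(x_2)$. In the second case $\bar h(x_1)\le h(x_1)+h(x_2)$. Since $h(x)\le\bar h(x)$, in both cases
\[
h(x)\le h(x_1)+h(x_2)+\sum_{i=1,2}|\bar h(x)-\bar h(x_i)| .
\]
As this holds for all tent functions, we have the inequality of measures
\[
p(x,\cdot)\le p(x_1,\cdot)+p(x_2,\cdot)+\sum_{i=1,2}|\bar p(x,\cdot)-\bar p(x_i,\cdot)| .
\]
By Lemma~\ref{lem:mobius}, each term of the sum has mass at most $4\eps_t$. Now average over $E$.
\end{proof}

\begin{proposition}\label{prop:hyper}
Let $\eps=1/(80N)$, and choose $t$ so that $\eps_t=\eps$. There is a unit vector $u$ such that, for every unit vector $x\perp u$, the law $P_{2t}(x,\cdot)$ dominates a symmetric measure of mass $\eps$.
\end{proposition}

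\begin{proof}
If the domination holds for all $x$, any $u$ will do. So suppose that it fails at $x_0$. Form a Borel set $A$ by choosing from each pair $\pm y$ a point at which the density of $P_{2t}(x_0,\cdot)$ is larger. Then $A^c=-A$ and $P_{2t}(x_0,A^c)\le\eps$. The function $H(x)=P_{2t}(x,A^c)$ is continuous, and $H(-x)=1-H(x)$.

We claim that $0$ is not in the convex hull of the compact set $\mathcal K=\{H\le20\eps\}$. Otherwise, take a minimal family $x_1,\dots,x_j\in\mathcal K$ with a vanishing positive combination. By minimality $x_2,\dots,x_j$ are linearly independent, so $j-1\le N$, and $-x_1$ is a positive combination of them. Repeated use of Lemma~\ref{lem:subadd} gives
\[
1-20\eps\le H(-x_1)\le N(20\eps+8\eps)<\tfrac12,
\]
a contradiction. So there is a unit vector $u$ with $\ip u\cdot>0$ on $\mathcal K$. Fix $x\perp u$. Neither $x$ nor $-x$ lies in $\mathcal K$, so $20\eps<H(x)<1-20\eps$.

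Let $h=P_t(\cdot,A)$. The function $h_0=\min(h,1-h)$ is even, and $P_th_0(x_0)\le H(x_0)\le\eps$. By Theorem~\ref{thm:sym}, $P_th_0(x)\le2\eps$. Let $\mu_+$ and $\mu_-$ be the restrictions of $P_t(x,\cdot)$ to $\{h>\frac12\}$ and $\{h\le\frac12\}$. Then
\begin{equation}\label{eq:misplaced}
\mu_+P_t(A^c)+\mu_-P_t(A)=P_th_0(x)\le2\eps .
\end{equation}
With the bounds on $H(x)$, this shows that $\mu_+$ and $\mu_-$ each have mass at least $18\eps$. Scale both down to mass $18\eps$. By Theorem~\ref{thm:sym}, the images of $\mu_+P_t$ and $\mu_-P_t$ in projective space have a common minorant of mass $18\eps(1-\eps)$. By \eqref{eq:misplaced}, the images of $(\mu_+P_t)|_A$ and $(\mu_-P_t)|_{A^c}$ still have a common minorant of mass $\eps$. The sum of its lifts to $A$ and to $A^c$ is symmetric and is dominated by $P_{2t}(x,\cdot)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
Every hemisphere has $\pi$-mass $\frac12$. So any equator is hit by time $\tmix$ with probability at least $\frac14$, from any start. This gives $\teq\le4\tmix$.

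For the upper bound, take $\eps,u$ and $t=\frac14\beta N\log(400N)$ from Proposition~\ref{prop:hyper}. A trial consists of running until $u^\perp$ is hit, and then for a further time $2t$. Using extra randomness, we can declare each trial a success with conditional probability $\eps$, in such a way that its endpoint has a symmetric law given success and the past up to the hitting time. Let $S$ be the time at which the first successful trial ends. Then $\E S\le(\teq+2t)/\eps$, and the measure $\p(X_s\in\cdot\,,\,S\le s)$ is symmetric for every $s$. By Theorem~\ref{thm:sym},
\[
\dtv(P_{s+t}(x,\cdot),\pi)\le\p(S>s)+\eps .
\]
This is at most $\frac14$ for $s=8(\teq+2t)/\eps$.
\end{proof}

\section{Fast symmetric mixing at low temperatures}\label{sec:low}

In this section and the next, $\theta>1$ and $\beta>\beta_c$. Let
\[
Q=\int_0^\infty\big(e^{t(M-\lambda)}\Pi\big)^T\,e^{t(M-\lambda)}\Pi\,dt .
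\]
By Lemma~\ref{lem:spec} and dominated convergence,
\begin{equation}\label{eq:Q}
2\ip{Qy}{(M-\lambda)y}=-|\Pi y|^2,\qquad c|\Pi y|^2\le|y|_Q^2\le C|\Pi y|^2,\qquad \sigma^2\Tr Q\to\beta_c/\beta<1 .
\end{equation}

\subsection{Contraction and confinement in a hemisphere}

While $m(X_t)>0$, put $y=Y/\ip uY$. Then $\ip uy=1$, $|y|=1/m(X)$, and It\^o's formula gives
\[
dy=(M-\lambda)y\,dt+\sigma|y|\big(I-uu^T-(y-u)u^T\big)dB+\sigma^2|y|^2(y-u)\,dt .
\]
For $R>1$, define the \emph{$R$-truncated process} by changing the last two terms. Replace $|y|$ by $|y|\wedge R$, and replace $y-u$ by its nearest point in the centered ball of radius $R$. This process stays on the hyperplane $\ip uy=1$, has the form \eqref{eq:normal} with $\psi=|y|\wedge R$, and agrees with the true process until $m$ reaches $1/R$. We write $m=1/|y|$ for it too. This is a $1$-Lipschitz function of $y$ on the hyperplane.

The difference $D$ of two truncated processes with the same noise satisfies $\Pi D=D$. By Lemma~\ref{lem:sync} and \eqref{eq:Q},
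\begin{equation}\label{eq:contract}
|D|_Q^2\ \text{ has drift at most }-c|D|_Q^2\ \text{ and variance rate at most }C_R|D|_Q^4/N .
\end{equation}
Next let $q=|y|_Q^2$, which is comparable to $|\Pi y|^2=|y-r|^2$. Fix $\rho\in(\beta_c/\beta,1)$. For $N$ large depending on $R$, the drift of $q$ is at most
\[
-|y-r|^2+\rho|y|^2\le c_0(q_*-1-2q),
\]
with constants $c_0>0$ and $q_*>1$ that do not depend on $R$. Its variance rate is at most $C_Rq/N$. So for a small $\kappa=\kappa_R>0$, the drift of $e^{\kappa Nq}$ is at most
\[
c_0\kappa N(q_*-1-q)e^{\kappa Nq}\le c_0\kappa N\big(q_*e^{\kappa Nq_*}-e^{\kappa Nq}\big).
\]
Gronwall's inequality and optional stopping give, for a start with $q=q_0$,
\begin{align}
\p(q_t\ge b)&\le e^{-\kappa Nb}\big(e^{\kappa N(q_0-c_0t)}+q_*e^{\kappa Nq_*}\big),\label{eq:tail}\\
\p\big(\sup\nolimits_{t\le T}q_t\ge b\big)&\le e^{-\kappa Nb}\big(e^{\kappa Nq_0}+C_RNTe^{\kappa Nq_*}\big).\label{eq:tailsup}
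\end{align}
Choose $\eps_*\in(0,(1-\theta^{-2})^{1/2})$ such that $q\le q_*+2$ implies $m\ge\eps_*$. Define the caps $\cD_\pm=\{\pm m\ge\eps_*\}$. Note that $v\in\cD_+$.

\begin{lemma}\label{lem:confine}
For every $\eps>0$ there are $R_\eps$, $T_\eps\ge1$ and $c_\eps>0$ such that the following holds. If $m(X_0)\ge\eps$, then with probability at least $1-e^{-c_\eps N}$ we have $m(X_t)>1/R_\eps$ for all $t\le e^{c_\eps N}$, and $X_t\in\cD_+$ for all $T_\eps\le t\le e^{c_\eps N}$.
\end{lemma}

\begin{proof}
Let $b\ge q_*$ bound $q$ on $\{m\ge\eps\}$. Choose $R_\eps$ so that $q\le b+1$ implies $|y|<R_\eps$. By \eqref{eq:tailsup}, the truncation is not felt for an exponentially long time. By \eqref{eq:tail}, $q\le q_*+1$ at time $T_\eps=1+b/c_0$. By \eqref{eq:tailsup} again, $q\le q_*+2$ for an exponentially long time afterwards. Each statement fails with exponentially small probability.
\end{proof}

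\subsection{Escape from the equator}

\begin{lemma}\label{lem:escape}
There are $c_1>0$ and $t_1=O(\log N)$ such that $\p_x(|m(X_{t_1})|\ge c_1)\ge c_1$ for all $x$.
\end{lemma}

\begin{proof}
Let $\hat Y_t=e^{-\lambda t}Y_t$ and $\alpha^2=m(x)^2+1/N$. The process $n_t=\ip u{\hat Y_t}$ is a martingale with variance rate $\sigma^2|\hat Y_t|^2$. Put $a(t)=\E n_t^2$ and $b(t)=\E|\hat Y_t|_Q^2$. Since $\hat Y=nr+\Pi\hat Y$, we get from \eqref{eq:Q} that
\[
a'\le C(a+b)/N,\qquad b'=-\E|\Pi\hat Y|^2+\sigma^2\Tr Q\ \E|\hat Y|^2\le-cb+Ca .
\]
Hence $(a+Cb/(cN))'\le C'a/N$. For $t\le N$ this gives $a\le C\alpha^2$, and then $b\le Ce^{-ct}+C\alpha^2$. So $\E|\hat Y_{t_1}|^2\le C\alpha^2$ at $t_1=c^{-1}\log N$.

On $[0,1]$, all moments of $|\hat Y|$ and $1/|\hat Y|$ are bounded. So $\E n_1^2\ge c\alpha^2$ and $\E n_1^4\le C\alpha^4$, and H\"older's inequality gives $\E|n_1|\ge c\alpha$. Therefore
\[
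c\alpha\le\E|n_{t_1}|=\E\big[|m(X_{t_1})|\,|\hat Y_{t_1}|\big]\le C\alpha\,\big(\E m(X_{t_1})^2\big)^{1/2}.
\]
Since $|m|\le1$, the claim follows.
\end{proof}

Iterate Lemma~\ref{lem:escape} $N$ times and apply Lemma~\ref{lem:confine}. By the Markov property,
\begin{equation}\label{eq:caps}
P_t(x,\cD_+\cup\cD_-)\ge1-e^{-cN}\quad\text{for all $x$ and $t\ge N^2$},\qquad \pi(\cD_\pm)\ge\tfrac12-e^{-cN}.
\end{equation}

\subsection{Mixing within a phase}

Let $\pi^\pm=\pi(\,\cdot\mid\pm m>0)$.

\begin{proposition}\label{prop:mixture}
Uniformly in $x\in\cD_\pm$ and $C\log N\le t\le e^{cN}$, we have $\dtv(P_t(x,\cdot),\pi^\pm)=o(1)$. For every $\eta>0$ there is $C_\eta$ such that, from any initial law, the law at time $C_\eta\log N$ is within $\eta$ of a mixture of $\pi^+$ and $\pi^-$.
\end{proposition}

\begin{proof}
Run two copies from $x,x'\in\cD_+$ with the same noise. By Lemma~\ref{lem:confine}, they agree with their truncations up to time $e^{cN}$, except with probability $2e^{-cN}$. By \eqref{eq:contract} and Lemma~\ref{lem:harnack},
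\[
\dtv(P_t(x,\cdot),P_t(x',\cdot))\le C\sqrt Ne^{-ct}+2e^{-cN}.
\]
So $P_t(x,\cdot)$ is within $o(1)$ of $\pi^+P_t$, by \eqref{eq:caps}. Now $\pi^+P_t+\pi^-P_t=\pi^++\pi^-$, and $\pi^\pm P_t$ gives mass $1-o(1)$ to $\{\pm m>0\}$. Hence $\dtv(\pi^+P_t,\pi^+)=o(1)$. This proves the first claim.

By Lemmas~\ref{lem:escape} and~\ref{lem:confine}, the process enters $\cD_+\cup\cD_-$ by time $jt_1+T_{c_1}$, except with probability $(1-c_1)^j+o(1)$. The second claim follows from the first and the strong Markov property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}(2)]
A symmetric law within $\eta$ of a mixture of $\pi^\pm$ is within $\eta$ of the symmetrized mixture, which is $\pi$. So $\tsym=O(\log N)$. The matching lower bound is Lemma~\ref{lem:lower} below. Lemma~\ref{lem:confine} gives $\tmix\ge e^{cN}$. By Lemma~\ref{lem:harnack}, $P_1(x',A)\ge\frac12$ implies $P_1(x,A)\ge e^{-CN}$ for all $x$. So any two laws $P_1(x,\cdot)$ are within distance $1-e^{-CN}$, and $\tmix\le e^{C'N}$.
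\end{proof}

\section{The exact metastability rate}\label{sec:rate}

\subsection{Comparison with the mass of the equator}

Let $w(\eps)=\pi(|m|\le\eps)$, and let $\zeta_a$ be the hitting time of $\{|m|\le a\}$. The process $m(X_t)$ has bounded drift and variance rate at most $\sigma^2$. Bernstein's inequality on a time grid of mesh $1/N$ gives, for fixed $a\ge0$ and $\eps>0$,
\begin{equation}\label{eq:grid}
\p_\pi(\zeta_a\le t)\le(Nt+1)\big(w(a+\eps)+2e^{-c\eps^2N^2}\big).
\end{equation}

\begin{lemma}\label{lem:trials}
Fix $\eps>0$. Suppose that from every start, the set $\{m\ge\eps\}$ is hit by time $2N^3$ with probability at least $p$. Then $\tmix\le CN^3/p$.
\end{lemma}

\begin{proof}
By symmetry and Lemma~\ref{lem:confine}, $X_{3N^3}$ lies in each of $\cD_+$ and $\cD_-$ with probability at least $p/2$. By \eqref{eq:caps}, an independent copy from any other start is then in the same cap with probability at least $p/4$. In that case, by Proposition~\ref{prop:mixture}, the two can be coupled at time $4N^3$ with probability at least $\frac12$. So any two laws $P_{4N^3}(x,\cdot)$ are within distance $1-p/8$.
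\end{proof}

\begin{proposition}\label{prop:band}
There is $C$ such that, for every fixed $\eps\in(0,\eps_*)$,
\[
e^{-o(N)}\le w(\eps)\,\tmix\le e^{C\eps^2N+o(N)} .
\]
\end{proposition}

\begin{proof}
From any start, $\zeta_0\le\tmix$ with probability at least $\frac14$. So \eqref{eq:grid} and $\tmix\le e^{CN}$ give the lower bound. In particular $w(\eps)\ge e^{-CN}$.

The set $\{|m|\le\eps\}$ is symmetric, so Theorem~\ref{thm:sym} gives
\begin{equation}\label{eq:visit}
\p_x\big(|m(X_{N^3})|\le\eps\big)\ge w(\eps)-5e^{-4N^2/\beta}\ge w(\eps)/2\qquad\text{for all }x .
\end{equation}
Any $x$ with $|m(x)|\le\eps$ is within distance $4\eps$ of a point $x'$ with $m(x')=\eps$. By Lemma~\ref{lem:confine}, $P_{T_\eps}(x',\cD_+)\ge\frac12$. By Lemma~\ref{lem:harnack}, $P_{T_\eps}(x,\cD_+)\ge\frac14e^{-C\eps^2N}$. Now apply Lemma~\ref{lem:trials}.
\end{proof}

\subsection{The variational formula}

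Start the lift from $Y_0=v$, and consider the path
\[
\Gamma(Y)=\big(|Y_t|,\ \ip v{Y_t},\ \ip u{Y_t}\big)_{t\le T}\ \in\ C\big([0,T];(0,\infty)\times\R^2\big).
\]
We now define its rate function. Let $\cA$ be the norm closure of the real polynomials in $g,g^*$. For $x,y\in\cA^d$ put $\ip xy=\sum_j\tr(x_j^*y_j)$, and extend $\tr$ to $d\times d$ matrices over $\cA$ by summing over the diagonal. Given a path $\gamma=(\ell,p,n)$, define the following elements of $\cA$:
\[
h_t=e^{tg}+\theta\int_0^tp(s)e^{(t-s)g}ds,\qquad
K_{t,t'}=\frac2\beta\int_0^{t\wedge t'}\ell(s)^2e^{(t-s)g}e^{(t'-s)g^*}ds,\qquad
\mathbf u=\frac{\sqrt{\theta^2-1}}{\lambda_\theta-g^*}.
\]
For times $t_1,\dots,t_d\in[0,T]$ and $a,b,c\in\R^d$, identify $a$ with a diagonal matrix and put
\[
h=(h_{t_j}),\quad K=(K_{t_i,t_j}),\quad \mathbf w=(b_j+c_j\mathbf u),\quad A=2K^{1/2}aK^{1/2},\quad \mathbf k=K^{1/2}(2ah+\mathbf w).
\]
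When $1-A$ is positive and invertible, set
\[
\Lambda=\ip h{ah+\mathbf w}+\tfrac12\ip{\mathbf k}{(1-A)^{-1}\mathbf k}-\tfrac12\tr\log(1-A).
\]
Taking the supremum over all such $d,t_j,a,b,c$, define
\begin{equation}\label{eq:I}
I_T(\gamma)=\sup\Big\{\sum_j\big(a_j\ell(t_j)^2+b_jp(t_j)+c_jn(t_j)\big)-\Lambda\Big\}.
\end{equation}
In words, we freeze the coefficients $|Y|$ and $\ip vY$ in \eqref{eq:lift} at $\ell$ and $p$. Then $I_T(\gamma)$ is the cost for the resulting Gaussian process to reproduce $\gamma$.

\begin{proposition}\label{prop:ldp}
Almost surely, for every $T$, the path $\Gamma(Y)$ satisfies a large deviation principle with speed $N$ and rate function $I_T$.
\end{proposition}

This is proved in Appendix~\ref{app:ldp}. Along a path, write $m=n/\ell$. Consider the following closed and open sets of paths on $[0,2T]$:
\[
\mathcal C_{T,\eps}=\Big\{\min_{[0,T]}m\ge\eps,\ \min_{[T,2T]}m\le\eps\Big\}\ \subset\ 
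\mathcal O_{T,\eps}=\Big\{\min_{[0,T]}m>\tfrac\eps2,\ \min_{[T,2T]}m<2\eps\Big\}.
\]
The rate in Theorem~\ref{thm:rate} is
\begin{equation}\label{eq:Delta}
\Delta=\lim_{\eps\downarrow0}\ \limsup_{T\to\infty}\ \Delta_{T,\eps},\qquad \Delta_{T,\eps}=\inf\{I_{2T}(\gamma):\gamma\in\mathcal C_{T,\eps}\}.
\end{equation}
The existence of the limit is part of the proof.

\begin{lemma}\label{lem:horizon}
For each small $\eps>0$ there is $T(\eps)$ such that, for every fixed $T\ge T(\eps)$,
\[
\p_v(\mathcal O_{T,\eps})\le e^{o(N)}w(4\eps),\qquad \p_v(\mathcal C_{T,\eps})\ge e^{-o(N)}w(\eps/2).
\]
\end{lemma}

\begin{proof}
Use the truncation $R=2/\eps$, and choose a constant $L$ with $w(\eps/2)\ge e^{-(L-1)N}$. By \eqref{eq:tail} there is $b$ such that $q\le b$ on $\cD_+$, and such that the truncated process from $v$ has $\p(q_t>b)\le e^{-LN}$ for every $t$.

Take two truncated processes with the same noise, started in $\{q\le b\}$. By \eqref{eq:contract}, $\log|D|_Q^2$ has drift at most $-c$. Its martingale part exceeds $cT/2$ before time $2T$ with probability at most $e^{-c_RTN}$. So for $T$ large,
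\begin{equation}\label{eq:forget}
\text{their values of $m$ differ by at most $\eps/2$ on $[T-1,2T]$, except with probability $e^{-LN}$.}
\end{equation}

On $\mathcal O_{T,\eps}$, the truncated process from $v$ has $m\le2\eps$ at some time in $[T,2T]$. By \eqref{eq:forget}, for every $x\in\cD_+$,
\[
\p_v(\mathcal O_{T,\eps})\le\p_x(\zeta_{3\eps}\le2T)+e^{-LN}.
\]
Integrate over $\cD_+$ against $\pi$, and use \eqref{eq:caps} and \eqref{eq:grid}. This gives the first bound.

For the second bound, let $\mathcal G$ be the event that $m>\eps$ on $[0,T]$ and $X_T\in\cD_+$. By Lemma~\ref{lem:confine}, $\p_v(\mathcal G)\ge\frac12$ for $\eps$ small and $T$ large. By \eqref{eq:visit} and the Markov property, the truncated process from $v$ has $m\le\eps/2$ somewhere in $[T,T+N^3]$ with probability at least $w(\eps/2)/4$. So for some integer $1\le j\le N^3$, this happens in $[j+T-1,j+T]$ with probability at least $w(\eps/2)/4N^3$. At time $j$, start a second truncated process from any $x\in\cD_+$. By the choice of $b$ and \eqref{eq:forget},
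\[
\p_x(\zeta_\eps\le T)\ge\frac{w(\eps/2)}{4N^3}-2e^{-LN}\ge\frac{w(\eps/2)}{8N^3}.
\]
Now apply the Markov property at time $T$ on the event $\mathcal G$.
\end{proof}

\begin{proof}[Proof of the limits in Theorem~\ref{thm:rate}]
For $T\ge T(\eps)$, Proposition~\ref{prop:ldp} and Lemma~\ref{lem:horizon} give
\[
\limsup_N-\frac1N\log w(4\eps)\le\Delta_{T,\eps}\le\liminf_N-\frac1N\log w(\eps/2).
\]
By Proposition~\ref{prop:band},
\[
\Delta_{T,\eps}\le\liminf_N\frac1N\log\tmix\le\limsup_N\frac1N\log\tmix\le\Delta_{T,\eps}+C\eps^2 .
\]
Let $T\to\infty$ and then $\eps\downarrow0$. We find that $N^{-1}\log\tmix$ converges, and that its limit is \eqref{eq:Delta}. The limit lies in $(0,\infty)$ by Theorem~\ref{thm:phase}. The expression through $\pi$ follows from Proposition~\ref{prop:band}.
\end{proof}

\subsection{The rate near the critical temperature}

We find a coordinate with an autonomous drift, and average its diffusion coefficient with a corrector.

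\begin{proof}[Proof of \eqref{eq:near}]
Define $\delta>0$ by $\cB(\lambda_\theta-\delta)=\beta$, so that $\delta\sim(\beta-\beta_c)/|\cB'(\lambda_\theta)|$. We let $N\to\infty$ first. The constants in $O(\cdot)$ are uniform in small $\delta$.

For $z$ near $\lambda_\theta$ and a symmetric matrix $H$ with $\ip r{Hr}=0$, let
\[
\mathcal SH=\int_0^\infty e^{t(M-z)^T}He^{t(M-z)}dt .
\]
Write $e^{t(M-z)}=e^{t(\lambda-z)}ru^T+e^{t(M-z)}\Pi$. The only growing term of the integrand vanishes, so $\|\mathcal SH\|\le C\|H\|$. Moreover $\ip r{(\mathcal SH)r}=0$ and $2\ip{(\mathcal SH)y}{(M-z)y}=-\ip y{Hy}$. Put
\[
W_0=\mathcal S(I-|r|^2uu^T),\qquad W_1=\mathcal SW_0,\qquad W=W_0+Luu^T .
\]
On $u^\perp$ we have $W_0\succeq cI$, so a large constant $L$ makes $W$ uniformly positive definite. By Lemma~\ref{lem:spec}, $\sigma^2\Tr W\to\cB(z)/\beta$ and $\kappa:=\sigma^2\Tr W_1\to|\cB'(z)|/2\beta$, locally uniformly in $z$. Choose $z=z_N\to\lambda_\theta-\delta$ so that $\sigma^2\Tr W=1$. Write $d=\lambda-z$ and $\chi'=|r|^2+2Ld$.

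The drift of $|Y|_W^2$ is then exactly $2z|Y|_W^2+\chi'\ip uY^2$. Let $y=Y/|Y|_W$ and $\xi=\ip uy$, which is comparable to $m(X)$. It\^o's formula gives the following, with the drifts correct up to terms that vanish uniformly as $N\to\infty$.
\begin{itemize}
\item $\xi$ has drift $b(\xi)=d\cdot\xi-\frac12\chi'\xi^3$ and variance rate $\sigma^2|y|^2|u-\xi Wy|^2$.
\item $\ip y{W_1y}$ has drift $\kappa|y|^2-1+O(\xi^2)$ and variance rate $O(1/N)$.
\end{itemize}
Let $\xi_*=(2d/\chi')^{1/2}$ and $s=\xi/\xi_*$, so that $b(\xi)=d\cdot\xi_*(s-s^3)$. For a fixed smooth function $\omega$ on $[-2,2]$, define $f$ and $\Phi$ by
\[
f'(\xi)=-\beta\kappa d\cdot\xi_*\,\omega(s),\qquad \Phi=f(\xi)-\frac{f'(\xi)^2}{\beta\kappa}\ip y{W_1y}.
\]
For $|s|\le2$ we have $\xi=O(\delta^{1/2})$, $f'=O(\delta^{3/2})$, $f''=O(\delta)$ and $\Phi=f+O(\delta^3)$. The drift of $e^{N\Phi}$ is $Ne^{N\Phi}\mathcal H$, where for large $N$
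\begin{align*}
\mathcal H&=f'b+\frac{f'^2|y|^2}\beta-\frac{f'^2}{\beta\kappa}\big(\kappa|y|^2-1\big)+O(\delta^{7/2})\\
&=\beta\kappa d^2\xi_*^2\ \omega(s)\big(\omega(s)-s+s^3\big)+O(\delta^{7/2}).
\end{align*}
The prefactor has order $\delta^3$. Put $V=\frac14\beta\kappa d\cdot\xi_*^2=\beta\kappa d^2/2\chi'$. Then $f$ changes by $-4V\int\omega\,ds$, and $4\int_0^1(s-s^3)\,ds=1$. As $\delta\downarrow0$, the limit of $V$ is asymptotic to the right side of \eqref{eq:near}. Fix a small $\eta>0$, and take $\delta$ small depending on $\eta$.

\emph{Lower bound.} Take $\omega=(1-\eta)(s-s^3)$. Then $e^{N\Phi}$ is a supermartingale while $s\in[\eta,1-\eta]$. From $s=1-2\eta$, the probability of reaching $\eta$ before $1-\eta$ is therefore at most $e^{-NV(1-C\eta)}$. Each descent from $1-\eta$ to $1-2\eta$ takes time at least $1/N$, except with probability $e^{-c_{\delta,\eta}N^2}$. So from $X_0=r/|r|$, where $s>1$, the equator is with high probability not reached by time $e^{NV(1-2C\eta)}$. Hence $\Delta\ge(1-2C\eta)\lim_NV$.

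\emph{Upper bound.} Take $\omega$ with $\eta\le\omega-(s-s^3)_+\le2\eta$ on $[-\frac12,2]$. There $\mathcal H\ge h$ for some $h=h(\delta,\eta)>0$, so $e^{N\Phi-hNt}$ is a submartingale until $s$ leaves this interval. Start from $s\in[-\frac12,\frac32]$, and stop at the exit time or at a large constant time $t_0(\delta,\eta)$. Since $f$ decreases by at least $2\eta V$ between $s=\frac32$ and $s=2$, exits at $2$ contribute a fraction $o(1)$ of the initial value. So do the paths that survive until $t_0$. Hence $s$ reaches $-\frac12$ by time $t_0$ with probability at least $e^{-NV(1+C\eta)}$.

From an arbitrary start, $\xi$ follows $\dot\xi=b(\xi)$ up to $o(1)$ on bounded intervals. So $s\le\frac32$ after a bounded time, with high probability. By symmetry, Lemma~\ref{lem:trials} applies with $p=\frac12e^{-NV(1+C\eta)}$. Hence $\Delta\le(1+C\eta)\lim_NV$.
\end{proof}

\section{Fast mixing at high temperatures}\label{sec:high}

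\begin{proof}[Proof of Theorem~\ref{thm:phase}(1)]
For $z>\lambda_\theta$ let $Q=\int_0^\infty e^{t(M-z)^T}e^{t(M-z)}dt$. By Lemma~\ref{lem:spec}, $\sigma^2\Tr Q\to\cB(z)/\beta$. The function $\cB$ decreases from $\beta_c>\beta$ to $0$ on $(\lambda_\theta,\infty)$. So we can choose $z=z_N$, in a fixed compact subset of this interval, with $\sigma^2\Tr Q=1$. Then $cI\preceq Q\preceq CI$ and $2\ip{Qy}{(M-z)y}=-|y|^2$. The drift of $|Y|_Q^2$ is therefore $2z|Y|_Q^2$, and $y=Y/|Y|_Q$ solves
\[
dy=(M-z)y\,dt+\sigma|y|\big(I-y(Qy)^T\big)dB+\sigma^2|y|^2\big(\tfrac32|Qy|^2y-Qy\big)dt .
\]
This has the form \eqref{eq:normal}. Take two copies with the same noise. By Lemma~\ref{lem:sync}, the drift of $|y-y'|_Q^2$ is, up to $O(N^{-1/2})|y-y'|^2$,
\[
-|y-y'|^2+(|y|-|y'|)^2=-|y|\,|y'|\,|X-X'|^2 .
\]
The map $x\mapsto x/|x|_Q$ from the sphere to the ellipsoid is bi-Lipschitz, uniformly in $N$. So the drift is at most $-c|y-y'|_Q^2$, and $\E|X_t-X_t'|^2\le Ce^{-ct}$. Lemma~\ref{lem:harnack} now gives $\tmix=O(\log N)$. The lower bound is the next lemma, and the statement about $\beta_c$ is in Lemma~\ref{lem:spec}.
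\end{proof}

\begin{lemma}\label{lem:lower}
If $\beta$ is fixed and $\|M\|=O(1)$, then $\tmix\ge\tsym\ge c\log N$.
\end{lemma}

\begin{proof}
Let $x\perp x'$ be unit vectors, and let $t=c\log N$. The martingale $\ip x{e^{-sM}Y_s}$ has variance at most $e^{Ct}/N$ at time $t$. Also $e^{-Ct}\le|Y_t|\le e^{Ct}$ with high probability. Take $c$ small. With high probability, $|\ip x{e^{-tM}X_t}|$ is then at least $N^{-1/8}$ if $X_0=\pm x$, and at most $N^{-1/4}$ if $X_0=\pm x'$. So two symmetric initial laws are still at distance $1-o(1)$ at time $t$.
\end{proof}

\appendix

\section{Deferred estimates for the spiked elliptic matrix}\label{app:rmt}

We use Schultz's strong convergence theorem~\cite{Sch} for the pair $(G_s,-iG_a)$. It says that almost surely, for every noncommutative polynomial $p$,
\[
\|p(G,G^T)\|\to\|p(g,g^*)\|,\qquad N^{-1}\Tr p(G,G^T)\to\tr p(g,g^*).
\]
Orthogonal invariance and concentration on the sphere also give $\ip v{p(G,G^T)v}\to\tr p(g,g^*)$ almost surely.

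Say that real matrices $a_N$ \emph{model} $a\in\cA$ if, for each $\eta>0$, some real polynomial $p$ satisfies $\|a-p(g,g^*)\|<\eta$ and $\limsup_N\|a_N-p(G,G^T)\|<\eta$. Every element has a model, by a diagonal argument. The three limits above extend to models, and to block matrices of models, because injective $*$-homomorphisms are completely isometric. Models are preserved by algebraic operations and by continuous functions of self-adjoint elements.

\begin{proof}[Proof of Lemma~\ref{lem:spec}]
Realize $s_1,s_2$ on the full Fock space with vacuum $\Omega$. Then $g=L_1+L_2^*$, where $L_1,L_2$ are the creation operators of two unit vectors with inner product $\tau$. Since $L_2^*L_1=\tau$, for $s=s(z)$ we have
\[
s\,(z-g)=(1-sL_2^*)(1-sL_1).
\]
So $z-g$ is invertible outside the ellipse, and $(z-g)^{-1}\Omega=\sum_{n\ge0}s^{n+1}L_1^n\Omega$. The vectors $L_1^n\Omega$ are orthonormal, so
\begin{equation}\label{eq:res}
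\tr(z-g)^{-1}=s,\qquad \tr|(z-g)^{-1}|^2=\frac{|s|^2}{1-|s|^2}.
\end{equation}
Plancherel's theorem gives the formula for $\cB$. If $\tau<1$, then $s$ extends analytically across $1+\tau$, with value $1$ and a real derivative there. So $1-|s(1+\tau+i\omega)|^2=O(\omega^2)$, and $\cB$ diverges by Fatou's lemma.

Apply strong convergence to $(z-G)^*(z-G)$. It follows that $R(z)=(z-G)^{-1}$ is uniformly bounded on compact sets outside the ellipse, and that $\ip v{R(z)v}\to s(z)$ uniformly on them. Now
\[
(z-M)^{-1}=R(z)+\frac{\theta R(z)vv^TR(z)}{1-\theta\ip v{R(z)v}} .
\]
Outside the ellipse, $1-\theta s(z)$ has no zero if $\theta\le1$. If $\theta>1$ it has one zero, which is simple and lies at $\lambda_\theta$. By Hurwitz's theorem, in the second case $M$ has exactly one eigenvalue $\lambda$ outside a neighborhood of the ellipse. It is simple, it tends to $\lambda_\theta$, and it is real by conjugation symmetry. The bounds on the semigroups follow by integrating $e^{tz}(z-M)^{-1}$ over fixed contours around the ellipse and around $\lambda_\theta$.

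The eigenvectors are $u\propto R(\lambda)^Tv$ and $r\propto R(\lambda)v$. By \eqref{eq:res},
\[
\ip v{Rv}\to\theta^{-1},\qquad |Rv|^2,\ |R^Tv|^2\to(\theta^2-1)^{-1},\qquad \ip v{R^2v}\to-s'(\lambda_\theta)=(\theta^2-\tau)^{-1}.
\]
Since $|r|=|Rv|\,|R^Tv|/|\ip v{R^2v}|$, this proves (2). Finally, for fixed $t$, both $e^{tM}$ and $e^{tM}\Pi$ differ from $e^{tG}$ by $O(1)$ in Frobenius norm.
\end{proof}

\section{Large deviations on bounded time intervals}\label{app:ldp}

The limiting cumulant generating function of Gaussian quadratic forms need not be steep, so the G\"artner--Ellis theorem does not give the lower bound; compare~\cite{BD}. We use a convexity argument instead.

\begin{lemma}\label{lem:quad}
Let $A_1,\dots,A_j$ be self-adjoint $d\times d$ matrices over $\cA$, and let $k_1,\dots,k_j\in\cA^d$, with models $A_{i,N}$ and $k_{i,N}$. Let $\xi\sim\mathcal N(0,I_{dN}/N)$. The vector with entries
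\[
S_i=\ip\xi{A_{i,N}\xi}+\ip{k_{i,N}v}\xi
\]
satisfies a large deviation principle with speed $N$ and good rate function $\sup_{\alpha\in U}(\alpha\cdot S-\Lambda(\alpha))$. Here $A_\alpha=\sum\alpha_iA_i$, $k_\alpha=\sum\alpha_ik_i$, $U$ is the set where $1-2A_\alpha$ is positive and invertible, and
\[
\Lambda(\alpha)=\tfrac12\ip{k_\alpha}{(1-2A_\alpha)^{-1}k_\alpha}-\tfrac12\tr\log(1-2A_\alpha).
\]
\end{lemma}

\begin{proof}
For $\alpha\in U$, Gaussian integration and Appendix~\ref{app:rmt} give $N^{-1}\log\E e^{N\alpha\cdot S}\to\Lambda(\alpha)$. Since $U$ is a neighborhood of $0$, Chebyshev's inequality gives exponential tightness and the upper bound.

For the lower bound, take $x\in\cA^d$ and a positive invertible matrix $\Sigma$ over $\cA$. The law $\mathcal N(x_Nv,\Sigma_N/N)$ has relative entropy $N(\mathcal J+o(1))$ with respect to that of $\xi$. Under it, $S$ converges in probability to $\bar S$. Writing $\Xi=\Sigma+xx^*$, these quantities are
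\[
\mathcal J=\tfrac12\tr\big(\Xi-1-\log(\Xi-xx^*)\big),\qquad \bar S_i=\tr(A_i\Xi)+\ip{k_i}x .
\]
So the lower bound holds with $J(S)=\inf\{\mathcal J:\bar S=S\}$, and hence with its lower semicontinuous envelope.

In the variables $(x,\Xi)$, the map $\bar S$ is linear. The function $\mathcal J$ is convex, because $x\mapsto xx^*$ is operator convex and $\tr\log$ is concave and increasing. So $J$ is convex, and its envelope is the double Legendre transform $J^{**}$. For $\alpha\in U$ we have $J^*(\alpha)=\Lambda(\alpha)$, the optimizer being $\Sigma=(1-2A_\alpha)^{-1}$ and $x=\Sigma k_\alpha$.

Suppose that the spectrum of $2A_\alpha$ meets $(1,\infty)$. Take a continuous $f\ge0$ supported there with $f(2A_\alpha)\ne0$. Putting $x=0$ and $\Sigma=1+tf(2A_\alpha)$, and letting $t\to\infty$, shows that $J^*(\alpha)=\infty$, since $\tr$ is faithful. For any other $\alpha$ and $0\le t<1$, we have $t\alpha\in U$ and $J^*(t\alpha)\le tJ^*(\alpha)$. So the supremum defining $J^{**}$ can be restricted to $U$.
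\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ldp}]
Fix $\gamma=(\ell,p,n)$. With the Brownian motion that drives $Y$, solve
\[
dZ_t=(GZ_t+\theta p(t)v)\,dt+\sigma\ell(t)\,dB_t,\qquad Z_0=v .
\]
This is a Gaussian process with mean $h_{t,N}v$ and covariance $K_{t,t',N}/N$, where $h_{t,N}$ and $K_{t,t',N}$ model $h_t$ and $K_{t,t'}$. By Lemma~\ref{lem:spec}, $u=\mathbf u_Nv$ for a model $\mathbf u_N$ of $\mathbf u$. So Lemma~\ref{lem:quad} applies, after a deterministic shift, to the finite-dimensional marginals of $(|Z|^2,\ip vZ,\ip uZ)$.

This path is exponentially tight in the uniform topology. Indeed, $\log(1+|Z|^2)$ has bounded drift and variance rate $O(1/N)$. So do the three coordinates, as long as $|Z|$ stays bounded. Bernstein's inequality then controls the size and the modulus of continuity. By the Dawson--G\"artner theorem and the inverse contraction principle \cite[Theorems 4.6.1 and 4.2.4]{DZ}, the path satisfies a large deviation principle whose rate is the supremum of the finite-dimensional rates. At $(\ell^2,p,n)$ this supremum is \eqref{eq:I}. Hence
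\begin{equation}\label{eq:local}
\lim_{\delta\downarrow0}\liminf_N\frac1N\log\p(\|\Gamma(Z)-\gamma\|_\infty<\delta)
=\lim_{\delta\downarrow0}\limsup_N\frac1N\log\p(\|\Gamma(Z)-\gamma\|_\infty<\delta)=-I_T(\gamma).
\end{equation}

It remains to replace $Z$ by $Y$. The difference $D=Y-Z$ starts at $0$ and solves
\[
dD=\big(GD+\theta(\ip vY-p)v\big)dt+\sigma(|Y|-\ell)\,dB .
\]
As long as one of $\Gamma(Y)$ and $\Gamma(Z)$ has stayed within $\delta$ of $\gamma$, both $|\ip vY-p|$ and $||Y|-\ell|$ are at most $\delta+|D|$. During that time, $\log(\delta^2+|D|^2)$ has drift at most $C$ and variance rate at most $C/N$. For small $\delta$, the probability that $|D|$ reaches $\sqrt\delta$ during that time is therefore at most $\exp(-c_TN\log^2\delta)$. So \eqref{eq:local} also holds for $Y$.

The path $\Gamma(Y)$ is exponentially tight by the argument above, with $\log|Y|$ in place of $\log(1+|Z|^2)$. Matching local bounds and exponential tightness give the large deviation principle \cite[Theorem 4.1.11 and Lemma 1.2.18]{DZ}.
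\end{proof}

\end{document}
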